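# Nearly Linear Time Solution of Discretized Control-Constrained Parabolic Optimal Control Problems, Uniformly in the Control Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the tracking problem for the heat equation with pointwise control bounds, Neumann boundary conditions and observation on the whole space-time cylinder. The spatial domain is a Lipschitz polytope of any fixed dimension. We discretize by the implicit Euler method and mass-lumped linear finite elements on a quasi-uniform mesh, with $h^2\le\tau$ and $n$ space-time nodes. For normalized data, we show that an admissible control whose cost is within $\varepsilon$ of the discrete minimum can be computed with $n\log^{O(1)}(n/\varepsilon)$ expected arithmetic operations. The bound is uniform in the control cost $\kappa\in[0,1]$ and needs no assumption on the active sets. We also construct a deterministic preconditioner for the Newton systems of the projection formula and of all its monotone smoothings. It gives condition number at most 2 and costs $n\log^{O(1)}n$ operations. Both results rest on the elliptic space-time equation for the adjoint state. The first also uses a linear programming algorithm of Dong, Lee and Ye. Operations are counted in exact real arithmetic, and the powers of the logarithms are large.

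## 1 Introduction

The optimality system of a parabolic control problem couples a forward and a backward equation, so it cannot be solved by time stepping. Neitzel, Prüfert and Slawig [16], following Büttner [5], eliminate the state and the control. What remains is an elliptic equation for the adjoint state, of second order in time and fourth order in space. Control bounds enter it through a pointwise projection, which they smooth in order to apply Newton's method. Their aim is to make tools for elliptic problems, such as multigrid solvers, available for constrained parabolic control.

This raises the question whether the constrained problem is really as cheap as an elliptic one. Can it be solved with work nearly proportional to the number of unknowns, however small the control cost $\kappa$ is and whatever the active sets look like?

Without constraints, preconditioners that are robust in $\kappa$ are known, see for example [19]. With constraints, multigrid methods perform well in experiments [4]. However, the spectral bounds that we know for the Newton systems depend on $\kappa$, on the mesh or on the active set, cf. [10], [20], [21].

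The nonlinear iteration is a second obstacle. Semismooth Newton methods are locally mesh independent under strict complementarity [12] and can be globalized [24]. The global rates in [1] depend on the conditioning, and hence on $\kappa$. Accelerated gradient methods come with a bound of $O(\kappa^{-1/2}\log(1/\varepsilon))$ state and adjoint solves. Subspace correction methods for obstacle problems [18], [22] use coarse interpolation that respects a one-sided constraint. Nearly or almost linear time algorithms exist for problems governed by graph Laplacians [6], [7], but the fourth-order operator here is not of that type.

We answer the question affirmatively, up to logarithmic factors, for the discretization in Section 2. It uses lumped linear elements on a quasi-uniform mesh of a Lipschitz polytope and implicit Euler steps with $\tau\ge h^2$. The state is observed everywhere.

- Every Newton system of the projection formula, or of a monotone smoothing of it, has a preconditioner of cost $n\log^{O(1)}n$ that gives condition number at most 2 (Theorem 5.1).
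- For normalized data, the constrained problem can be solved to accuracy $\varepsilon$ with $n\log^{O(1)}(n/\varepsilon)$ expected operations, uniformly for $0\le\kappa\le1$ (Theorem 5.6). This includes the unregularized problem.

To our knowledge, neither bound was known, even in one space dimension.

The elliptic formulation is essential, because its nonlinearity is convex and acts on the nodal values of the unknown. We split the cylinder recursively into overlapping boxes and give each smallest box its own copy of the adjoint state. The copies are glued by pointwise convex combinations. By Jensen's inequality, gluing never increases the nonlinear term, whatever the active set. The main estimate shows that gluing hardly increases the elliptic energy either, provided that the two copies at each cut share polylogarithmically many local means. The loss is a factor $1+O(\log^{-2}n)$ per level, so it stays bounded over all levels. The problem for the copies has polylogarithmic treewidth. It is solved by nested dissection [11] in the linear case, and by the algorithm of [9] in the constrained case.

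Several ingredients have precedents. Copies coupled through a few means are the idea of BDDC [8], which has multilevel [15] and nonlinear [13] versions. The standard multilevel bound loses at least a fixed factor per level. The passage from such a relaxation to a preconditioner is the fictitious space lemma [17]. Lemma 3.3 is a parabolic relative of the Caccioppoli arguments in [2] and [14].

Section 2 introduces the discrete problem. Section 3 contains its elliptic form and a weighted estimate. The decomposition is constructed in Section 4, and the complexity results follow in Section 5. Section 6 describes their scope.

## 2 Problem formulation

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded connected Lipschitz polytope with boundary $\Gamma$. Let $Q=\Omega\times(0,T)$ and let $c_0\ge0$ be a constant. The continuous problem is to minimize
$$
\frac12\iint_Q (y-y_d)^2+\kappa u^2\,dxdt
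$$
subject to $u_a\le u\le u_b$ and
$$
y_t-\Delta y+c_0y=u+f\ \text{ in }Q,\qquad \vec n\cdot\nabla y=0\ \text{ on }\Gamma\times(0,T),\qquad y(0)=0 .
$$

### 2.1 The discrete state equation

We take a conforming, shape-regular simplicial mesh of $\Omega$ whose simplices have diameters comparable to $h$. For a vertex $x$ with hat function $\phi_x$, put
$$
m_x=\int_\Omega\phi_x,\qquad a_{xx'}=\int_\Omega\nabla\phi_x\cdot\nabla\phi_{x'} .
$$
The time levels are $t_i=i\tau$ with $\tau=T/M$, and we assume
$$
h^2\le\tau .
$$
Let $\mathcal N$ be the set of nodes $z=(x,t_i)$, $1\le i\le M$. Put $n=\#\mathcal N\ge2$ and $\mu_z=\tau m_x$. For a grid function $v$ on $\mathcal N$, we identify $v^i=v(\cdot,t_i)$ with a piecewise linear function on $\Omega$.

Constants in $\lesssim$, $\approx$ and $O(\cdot)$ depend only on $N$, $\Omega$, $T$, $c_0$ and the regularity constants of the mesh. Operations are counted in exact real arithmetic. Comparisons, rounding, square roots and exponentials also have unit cost.

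**Definition 2.1.** For grid functions $v,w$ and a weight $\omega\ge0$, let
$$
(v,w)=\sum_z\mu_zv(z)w(z),\qquad \|v\|^2=(v,v),\qquad \|v\|_\omega^2=(\omega v,v).
$$
We also write $\|\nabla v\|_\omega^2=\tau\sum_i\sum_S\omega_S^i\int_S|\nabla v^i|^2$, where $\omega^i_S$ is the value of $\omega^i$ at a fixed vertex of the simplex $S$. With $(Av)(x)=m_x^{-1}\sum_{x'}a_{xx'}v(x')+c_0v(x)$, the discrete heat operator and its adjoint are
$$
(Ly)^i=\frac{y^i-y^{i-1}}\tau+Ay^i,\qquad (L^*p)^i=\frac{p^i-p^{i+1}}\tau+Ap^i,
$$
where $y^0=0$ and $p^{M+1}=0$.

Quasi-uniformity and the contractivity of $(1+\tau A)^{-1}$ give
$$
\mu_z\approx n^{-1},\qquad h^{-1}+\tau^{-1}\lesssim n,\qquad \|L^*v\|\lesssim n^2\|v\|,\qquad \|v\|\le T\|L^*v\|. \tag{2.1}
$$

The data are grid functions with
$$
|y_d|,\ |f|,\ |u_a|,\ |u_b|\le1,\qquad u_a\le u_b,\qquad 0\le\kappa\le1 . \tag{2.2}
$$
In particular, $\kappa$ may vary from node to node. The discrete problem is
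$$
\min\ J(u):=\tfrac12\|y-y_d\|^2+\tfrac12\|u\|_\kappa^2\quad\text{s.t.}\quad Ly=u+f,\quad u_a\le u\le u_b. \tag{P$_h$}
$$
Since $L$ is invertible, it has a unique solution $u^*$ with state $y^*$.

### 2.2 Optimality system

If $\kappa>0$ at all nodes, the solution is characterized by
$$
Ly^*=u^*+f,\qquad L^*p^*=y^*-y_d,\qquad u^*=\mathbb P_{[u_a,u_b]}\{-p^*/\kappa\}, \tag{2.3}
$$
where $\mathbb P$ is the pointwise projection, cf. [23].

## 3 Relation to an elliptic problem

### 3.1 The equation for the adjoint state

Let $\kappa>0$ at all nodes. Eliminating $y^*$ and $u^*$ from (2.3) gives
$$
LL^*p-\mathbb P_{[u_a,u_b]}\{-p/\kappa\}=f-Ly_d , \tag{3.1}
$$
the discrete counterpart of equation (4.3) in [16]. We define
$$
E(p)=\|L^*p\|^2,\qquad \psi_z(r)=\max_{u_a(z)\le u\le u_b(z)}\Big(-ru-\frac{\kappa(z)}2u^2\Big),
$$
$$
\Phi(p)=\tfrac12E(p)+(Ly_d-f,p)+\sum_z\mu_z\psi_z(p(z)).
$$

**Lemma 3.1.** *The adjoint state $p^*$ minimizes $\Phi$. For all $p$,*
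$$
\tfrac12E(p-p^*)\le\Phi(p)-\Phi(p^*).
$$
*Moreover, $\|p^*\|\lesssim1$ and $\Phi(0)-\Phi(p^*)\lesssim1$.*

*Proof.* The function $\psi_z$ is convex, and its derivative is $-\mathbb P\{-r/\kappa\}$. Hence (3.1) says that the gradient of $\Phi$ vanishes. The inequality follows because $\Phi-\frac12E$ is convex. Inserting (2.3) gives $\Phi(p^*)=-J(u^*)$, while $\Phi(0)\le0$. The remaining bounds follow from (2.1) and (2.2). □

### 3.2 A weighted estimate

**Definition 3.2.** Let $h\le\rho\le1$. In each cube of the grid $\rho\mathbb Z^N$ that contains a mesh vertex, choose one such vertex $x_\alpha$. Put
$$
\theta_\alpha(x)=\max\Big(0,\,2-\frac{|x-x_\alpha|_\infty}\rho\Big),\qquad
\langle w\rangle_{\alpha,i}=\frac{\sum_xm_x\theta_\alpha(x)w^i(x)}{\sum_xm_x\theta_\alpha(x)} .
$$
Let $r=\lceil\rho^2/\tau\rceil$. A pair $(\alpha,i)$ with $1\le i\le M$ and $i\in r\mathbb Z$ is called a *sample at scale $\rho$*. Its *window* is $\{x:|x-x_\alpha|_\infty\le2\rho\}\times\{t_i\}$.

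The supports of the $\theta_\alpha$ cover all vertices with bounded overlap. Since $\Omega$ is Lipschitz, the denominator above is comparable to $\rho^N$.

**Lemma 3.3.** *There is $\beta>0$ with the following property. Suppose that $\omega>0$ satisfies*
$$
|\log\omega(x,t)-\log\omega(x',t')|\le\beta\Big(\frac{|x-x'|}\rho+\frac{|t-t'|}{\max(\rho^2,\tau)}\Big) \tag{3.2}
$$
*on $\mathcal N$. Then every grid function $w$ satisfies*
$$
\rho^{-4}\|w\|_\omega^2+\rho^{-2}\|\nabla w\|_\omega^2\lesssim\|L^*w\|_\omega^2+n^4\sum_{\text{samples}}\omega(x_\alpha,t_i)\langle w\rangle_{\alpha,i}^2 .
$$

*Proof.* We take $\beta\le1$. The constants below do not depend on $\beta$.

*Step 1.* Let $[g]_{\alpha,i}$ be the root mean square of $g^i$ over the simplices within distance $C\rho$ of $x_\alpha$, for a sufficiently large fixed $C$. By the local Poincaré inequality on Lipschitz domains,
$$
\sum_{x\in\operatorname{supp}\theta_\alpha}m_x\big(w^i(x)-\langle w\rangle_{\alpha,i}\big)^2\lesssim\rho^{N+2}[\nabla w]_{\alpha,i}^2 . \tag{3.3}
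$$
Test the definition of $(L^*w)^i$ with the nodal interpolant of $\theta_\alpha$, whose gradient is $O(\rho^{-1})$. This gives
$$
(1+\tau c_0)|\langle w\rangle_{\alpha,i}|\le|\langle w\rangle_{\alpha,i+1}|+C\tau\big([L^*w]_{\alpha,i}+\rho^{-1}[\nabla w]_{\alpha,i}\big).
$$
We iterate this inequality until the time index reaches a multiple of $r$, or reaches $M+1$, where the mean is zero. At most $r-1$ steps are needed, and $(r-1)\tau\le\rho^2$.

Now square, use the Cauchy–Schwarz inequality in time, and sum with the weights $\tau\rho^N\omega(x_\alpha,t_i)$. By (3.2), $\omega$ varies by a bounded factor over distance $C\rho$ and $r$ time steps. Together with (3.3) we obtain
$$
\rho^{-4}\|w\|_\omega^2\lesssim\rho^{-2}\|\nabla w\|_\omega^2+\|L^*w\|_\omega^2+\rho^{N-4}r\tau\sum_{\text{samples}}\omega(x_\alpha,t_i)\langle w\rangle_{\alpha,i}^2 . \tag{3.4}
$$
Here $\rho^{N-4}r\tau\lesssim h^{-4}\lesssim n^4$.

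*Step 2.* We estimate $(L^*w,\omega w)$ from below. At each vertex,
$$
\sum_{i=1}^M\omega^i(w^i-w^{i+1})w^i\ge\frac12\sum_{i=2}^M(\omega^i-\omega^{i-1})(w^i)^2\ge-C\beta\rho^{-2}\tau\sum_{i=1}^M\omega^i(w^i)^2 .
$$
On a simplex $S$, the nodal interpolant of $\omega^iw^i$ equals $\omega_S^iw^i$ plus the interpolant of $(\omega^i-\omega_S^i)w^i$. At the vertices of $S$ we have $|\omega^i-\omega^i_S|\lesssim\beta h\rho^{-1}\omega_S^i$. By an inverse estimate, the gradient of the second interpolant has $L^2(S)$ norm at most $C\beta\rho^{-1}\omega_S^i\|w^i\|_{L^2(S)}$. The term with $c_0$ is nonnegative. Young's inequality therefore yields
$$
\|\nabla w\|_\omega^2\lesssim\|L^*w\|_\omega\|w\|_\omega+\beta\rho^{-2}\|w\|_\omega^2 . \tag{3.5}
$$
Insert (3.5) into (3.4). For small $\beta$, the terms with $\|w\|_\omega$ can be absorbed on the left. Using (3.5) once more bounds the gradient. □

## 4 Decomposition of the space-time domain by smoothed step functions

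Put
$$
\ell=\lceil\log_2n\rceil,\qquad \lambda=C_1\ell,\qquad K=C_2\ell^3 .
$$
We choose $C_1$ large, then $C_2$ large, and finally assume $n\ge n_0$ with $n_0$ large. All three depend only on the quantities listed in Section 2.1. Apart from counts of nodes, rows and operations, the constants in this section do not depend on $C_1$ and $C_2$.

### 4.1 Boxes and weights

The cutoff functions must satisfy the Neumann condition. We therefore modify the coordinates.

**Lemma 4.1.** *For all sufficiently small $s>0$ there is a $C^2$ map $X^s:\mathbb R^N\to\mathbb R^N$ with*
$$
|X^s(x)-x|\lesssim s,\qquad|\nabla X^s|\lesssim1,\qquad|D^2X^s|\lesssim s^{-1},\qquad\partial_{\vec n}X^s=0\ \text{ on }\Gamma .
$$
*It can be evaluated in $O(1)$ operations.*

*Proof.* Consider the finitely many hyperplanes that contain the facets of $\Omega$. By linear algebra there are $C_0\ge1$ and $\delta_0>0$ with this property: if some of the hyperplanes lie within distance $\delta\le\delta_0$ of a point, then they have a common point within distance $C_0\delta$ of it.

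Fix $q\in s\mathbb Z^N$ and put $r_k=\sqrt N\,s\,(5C_0)^k$. The family of hyperplanes within distance $r_k$ of $q$ increases with $k$. Hence it is the same for $k$ and $k+1$, for some $k$ not exceeding the number of hyperplanes. Let $q'$ be a common point of this family with $|q'-q|\le C_0r_k$. If the family is empty, take $q'=q$.

Let $b_q\ge0$ be a rescaled copy of a fixed piecewise polynomial radial $C^2$ bump. We center it at $q'$, so that it equals one up to radius $2C_0r_k$ and vanishes beyond radius $3C_0r_k$. Then $b_q=1$ on the grid cube centered at $q$. Every hyperplane that meets the support of $b_q$ lies within $r_{k+1}$ of $q$ and thus contains $q'$. Hence $\partial_{\vec n}b_q=0$ on $\Gamma$.

The supports have diameters comparable to $s$ and bounded overlap. The map $X^s=\sum_qq\,b_q\big/\sum_qb_q$ has the required properties. □

**Definition 4.2.** We construct a binary tree of closed axis-parallel boxes $R_\nu\subset\mathbb R^{N+1}$. The root box is a fixed cube containing $\Omega$, times $[0,T]$.

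A spatial side of length $a$ is *eligible* if $a>Kh$, and its *size* is $a$. The temporal side of length $a$ is eligible if $a>K^2\tau$, and its size is $\sqrt a$. A box without eligible sides is a leaf.

Otherwise we take an eligible side of largest size $H$, with a fixed rule for ties. Let $a$ be its length, $\zeta$ the corresponding coordinate and $c$ its midpoint. The two children are
$$
R_{\nu\pm}=R_\nu\cap\{\pm(\zeta-c)\ge-a/(4\ell)\}.
$$
We put $\rho_\nu=H/K$ and define the slabs
$$
O_\nu=\{|\zeta-c|\le a/(4\ell)\},\qquad O'_\nu=\{|\zeta-c|\le a/(8\ell)\}.
$$
Let $\mathcal C_\nu$ be the set of samples at scale $\rho_\nu$ whose windows meet $R_\nu$ and lie in $O_\nu$.

We write $\mathcal N_\nu=\mathcal N\cap R_\nu$ and denote leaves by $\sigma$. All boxes on one level are congruent, so all leaves have the same depth $j^*$. The scale $\rho_\nu$ does not increase down the tree. It satisfies $h\le\rho_\nu\le1$, and $\rho_\nu^2>\tau$ for a cut in time. The first of these inequalities uses $h^2\le\tau$.

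**Lemma 4.3.** *We have $j^*\lesssim\ell$. There are $O(n)$ leaves, and*
$$
\sum_\sigma\#\mathcal N_\sigma\lesssim n,\qquad\#\mathcal N_\sigma\lesssim K^{N+2},\qquad\#\mathcal C_\nu\lesssim K^{N+2}.
$$

*Proof.* A cut multiplies one side by $\frac12+\frac1{4\ell}\le\frac34$. With (2.1), this gives $j^*\lesssim\ell$. The total volume grows by the factor $1+\frac1{2\ell}$ per level, so it stays bounded.

Spatial sides remain $\gtrsim h$ and temporal sides remain $\gtrsim\tau$. Thus $1+\#\mathcal N_\sigma\lesssim|R_\sigma|/(h^N\tau)$, and we sum over the leaves. A leaf has no eligible side, which bounds $\#\mathcal N_\sigma$.

If $\nu$ is not a leaf, its spatial sides are at most $K\rho_\nu$ and its temporal side is at most $K^2\max(\rho_\nu^2,\tau)$. This bounds $\#\mathcal C_\nu$. □

**Definition 4.4.** For a cut in the direction $x_k$ or in time, respectively, let
$$
g_\nu=\frac{X_k^{\lambda\rho_\nu}(x)-c}{\lambda\rho_\nu},\qquad g_\nu=\frac{t-c}{\lambda\rho_\nu^2}.
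$$
Lemma 4.1 applies, because $\lambda\rho_\nu\lesssim\lambda/K$ is small. We define the smoothed step functions
$$
\xi_\nu^\pm=\frac1{1+e^{\mp g_\nu}} .
$$
Let $\chi_\nu^\pm=\xi_\nu^\pm$ in $O'_\nu$. Outside $O'_\nu$, let $\chi_\nu^\pm$ be the indicator function of $\{\pm(\zeta-c)>0\}$. Starting from $\omega=\chi=1$ at the root, put
$$
\omega_{\nu\pm}=\omega_\nu\,\xi_\nu^\pm,\qquad\chi_{\nu\pm}=\chi_\nu\,\chi_\nu^\pm .
$$

Since $\xi_\nu^++\xi_\nu^-=\chi_\nu^++\chi_\nu^-=1$, we have
$$
\sum_\sigma\omega_\sigma=\sum_\sigma\chi_\sigma=1,\qquad\chi_\sigma=0\ \text{ on }\mathcal N\setminus\mathcal N_\sigma . \tag{4.1}
$$
Outside $O'_\nu$, the function $g_\nu$ has the sign of $\zeta-c$, and $|g_\nu|\ge K/(8\ell\lambda)-C$. We choose $C_2$ so large that
$$
\xi_\nu^\pm\le n^{-9}\quad\text{where }\ \pm(\zeta-c)<-a/(8\ell). \tag{4.2}
$$
In particular, $|\chi_\nu^\pm-\xi_\nu^\pm|\le n^{-9}$ everywhere.

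**Lemma 4.5.** *Suppose that $\nu$ is not a leaf and that the grid function $w$ vanishes outside $R_\nu$. Put $\omega=\omega_\nu\xi_\nu^+\xi_\nu^-$. Then*
$$
\|L^*(\chi_\nu^+w)-\xi_\nu^+L^*w\|_{\omega_\nu}^2\le\frac{C_*^2}{\lambda^2}\Big(\|L^*w\|_\omega^2+n^4\sum_{\mathcal C_\nu}\langle w\rangle_{\alpha,i}^2+n^{-4}\|w\|^2\Big),
$$
*where $C_*$ does not depend on $C_1$ and $C_2$.*

*Proof.* We write $\rho=\rho_\nu$, $\xi=\xi_\nu^+$ and $\pi=\xi_\nu^+\xi_\nu^-$. By (2.1) and (4.2),
$$
\|L^*((\chi_\nu^+-\xi)w)\|\lesssim n^{-7}\|w\|\le\lambda^{-1}n^{-2}\|w\| .
$$
It remains to estimate the commutator $Z=L^*(\xi w)-\xi L^*w$.

For a cut in time, $Z^i=\tau^{-1}(\xi^i-\xi^{i+1})w^{i+1}$. Hence $|Z^i|\lesssim\pi^i|w^{i+1}|/(\lambda\rho^2)$.

For a cut in space, the vanishing row sums of the stiffness matrix give
$$
m_xZ(x)=\sum_{x'}a_{xx'}\big(\xi(x')-\xi(x)\big)\big(w(x')-w(x)\big)+w(x)\int_\Omega\nabla I_h\xi\cdot\nabla\phi_x ,
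$$
where $I_h$ is the nodal interpolant. Lemma 4.1 yields
$$
|\nabla\xi|\lesssim\frac{\pi}{\lambda\rho},\qquad |D^2\xi|\lesssim\frac{\pi}{(\lambda\rho)^2},\qquad \partial_{\vec n}\xi=0 .
$$
Therefore
$$
\Big|\int_\Omega\nabla I_h\xi\cdot\nabla\phi_x\Big|=\Big|\int_\Omega\nabla(I_h\xi-\xi)\cdot\nabla\phi_x-\int_\Omega\phi_x\Delta\xi\Big|\lesssim\frac{h^N\pi(x)}{(\lambda\rho)^2}.
$$

The weight $\omega$ is a product of at most $j^*+1$ step functions, which belong to $\nu$ and its ancestors. Their scales are at least $\rho$, and the squared scales of the cuts in time exceed $\tau$. Thus each factor satisfies (3.2) with $C/\lambda$ in place of $\beta$. Since $j^*\lesssim\ell$, the product satisfies (3.2) if $C_1$ is large. The same is true of $\pi$, so both weights vary by a bounded factor on each stencil of $L^*$.

Using $\pi^2\le\pi$, we obtain for both types of cut
$$
\|Z\|_{\omega_\nu}\lesssim\lambda^{-1}\big(\rho^{-1}\|\nabla w\|_\omega+\rho^{-2}\|w\|_\omega\big).
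$$
Now apply Lemma 3.3. For the samples in $\mathcal C_\nu$ we use $\omega\le1$. Samples whose windows miss $R_\nu$ contribute nothing. Every remaining window is not contained in $O_\nu$, so its center lies outside $O'_\nu$. There $\omega\le n^{-9}$ by (4.2). Finally, Jensen's inequality and the bounded overlap give $\sum_{\text{samples}}\langle w\rangle_{\alpha,i}^2\lesssim n\|w\|^2$. The remaining samples therefore contribute at most $Cn^{4-9+1}\|w\|^2$. □

### 4.2 The relaxed energy

**Definition 4.6.** Let $\widehat V$ be the space of families $\mathbf v=(v_\sigma)_\sigma$ of grid functions such that $v_\sigma=0$ outside $\mathcal N_\sigma$. Going up the tree, define
$$
v_\nu=\chi_\nu^+v_{\nu+}+\chi_\nu^-v_{\nu-},\qquad w_\nu=v_{\nu+}-v_{\nu-}.
$$
The *glued function* is $\mathcal G\mathbf v=v_{\rm root}=\sum_\sigma\chi_\sigma v_\sigma$. The *restriction* of a grid function $v$ is $\mathcal Rv=(1_{\mathcal N_\sigma}v)_\sigma$. The *relaxed energy* is
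$$
\widehat E(\mathbf v)=\frac43\Big(\sum_\sigma\|L^*v_\sigma\|_{\omega_\sigma}^2+n^4\sum_{\nu\text{ not a leaf}}\ \sum_{\mathcal C_\nu}\langle w_\nu\rangle_{\alpha,i}^2+n^{-3}\sum_\sigma\|v_\sigma\|^2\Big).
$$

We call a matrix *$\Theta$-thin* if its rows are assigned to the vertices of a given rooted tree so that two conditions hold. The nonzero entries of each column lie in rows on a single path from the root to a leaf. Each such path carries at most $\Theta$ rows.

**Theorem 4.7.** *We have $\mathcal G\mathcal Rv=v$ and*
$$
E(\mathcal G\mathbf v)\le\widehat E(\mathbf v),\qquad\widehat E(\mathcal Rv)\le2E(v) \tag{4.3}
$$
*for all $\mathbf v\in\widehat V$ and all grid functions $v$. Moreover, $\widehat E(\mathbf v)=|B\mathbf v|^2$ for a $\Theta$-thin matrix $B$ with $\Theta\lesssim\ell^{3N+7}$. This matrix has $O(n)$ columns, each with $O(\ell)$ nonzero entries of modulus at most $n^{O(1)}$. It can be assembled in $O(n\ell^2)$ operations.*

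*Proof. First inequality.* Put $E_\nu=\|L^*v_\nu\|_{\omega_\nu}^2$. If $\nu$ is not a leaf, then $v_\nu=v_{\nu-}+\chi_\nu^+w_\nu$, and so
$$
L^*v_\nu=\big(\xi_\nu^+L^*v_{\nu+}+\xi_\nu^-L^*v_{\nu-}\big)+\big(L^*(\chi_\nu^+w_\nu)-\xi_\nu^+L^*w_\nu\big).
$$
Let $U$ be the $\omega_\nu$-norm of the first bracket, and let $V=\|L^*w_\nu\|_{\omega_\nu\xi_\nu^+\xi_\nu^-}$. For real numbers $a,b$ and weights with $\xi^++\xi^-=1$,
$$
(\xi^+a+\xi^-b)^2+\xi^+\xi^-(a-b)^2=\xi^+a^2+\xi^-b^2 .
$$
Hence $U^2+V^2=E_{\nu+}+E_{\nu-}$. Put $Y_\nu=n^4\sum_{\mathcal C_\nu}\langle w_\nu\rangle_{\alpha,i}^2+n^{-4}\|w_\nu\|^2$. Lemma 4.5 and the Cauchy–Schwarz inequality give
$$
E_\nu\le\Big(U+\frac{C_*}\lambda\sqrt{V^2+Y_\nu}\Big)^2\le\Big(1+\frac{C_*^2}{\lambda^2}\Big)\big(E_{\nu+}+E_{\nu-}+Y_\nu\big).
$$
For large $C_1$ we have $(1+C_*^2\lambda^{-2})^{j^*}\le4/3$. Induction over the levels yields
$$
E(\mathcal G\mathbf v)\le\frac43\Big(\sum_\sigma E_\sigma+\sum_\nu Y_\nu\Big).
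$$
Each $v_\nu$ is a pointwise convex combination of the $v_\sigma$ below $\nu$. Hence $\sum_\nu\|w_\nu\|^2\le2j^*\sum_\sigma\|v_\sigma\|^2$. Since $2j^*\le n$, the first inequality follows.

*Second inequality.* Let $\mathbf v=\mathcal Rv$. By induction, $v_\nu=1_{\mathcal N_\nu}v$ for all $\nu$. In particular, $\mathcal G\mathcal Rv=v$. Also $w_\nu=0$ in $O_\nu$, so all means in $\widehat E$ vanish.

If the stencil of $L^*$ at $z$ lies in $R_\sigma$, then $L^*v_\sigma(z)=L^*v(z)$. Otherwise some point of the stencil was discarded at an ancestor $\nu$ of $\sigma$. The extent of the stencil in the direction of that cut is less than $a/(8\ell)$. By (4.2), $\omega_\sigma(z)\le n^{-9}$. With (2.1) we obtain
$$
E_\sigma\le\|L^*v\|_{\omega_\sigma}^2+Cn^{-5}\|v\|^2 .
$$
We sum over the $O(n)$ leaves and use (4.1) and (2.1). For $n\ge n_0$,
$$
\widehat E(\mathcal Rv)\le\tfrac43\big(E(v)+Cn^{-2}\|v\|^2\big)\le2E(v).
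$$

*The matrix.* Each square in $\widehat E$ that is not identically zero gives one row of $B$. Rows from the first and third sums are assigned to their leaf $\sigma$. Rows from $\mathcal C_\nu$ are assigned to $\nu$.

The unknown $v_\sigma(z)$ occurs only in rows of $\sigma$ and its ancestors, and in $O(1)$ rows of each. By Lemma 4.3, a path carries $O(\ell K^{N+2})$ rows. The entries of one column are obtained by multiplying step functions along one path. Sorting the $O(n\ell)$ entries by rows completes the assembly. □

For $n<n_0$ we use a tree with one vertex, the identity for $\mathcal G$ and $\mathcal R$, and $\widehat E=E$. Theorem 4.7 is then trivial.

## 5 Solution of constrained control problems

### 5.1 Newton systems

Let $\kappa>0$, and replace the projection in (3.1) by a differentiable nondecreasing approximation $\mathbb P^{(\epsilon)}$. A Newton step then has the form
$$
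(LL^*+W)\,d=r, \tag{5.1}
$$
where $W\ge0$ is the grid function $\kappa^{-1}(\mathbb P^{(\epsilon)})'\{-p/\kappa\}$. The semismooth Newton method gives the same equation, with $W=1/\kappa$ on the inactive set and $W=0$ elsewhere.

**Theorem 5.1.** *Let $W\ge0$ be any grid function, and put $\mathcal H=LL^*+W$. There is a self-adjoint operator $\mathcal P$ with*
$$
\tfrac12\mathcal H^{-1}\le\mathcal P\le\mathcal H^{-1}.
$$
*It can be set up in $O(n\ell^{6N+15})$ operations and applied in $O(n\ell^{3N+8})$ operations. The constants do not depend on $W$.*

*Proof.* For $n<n_0$ take $\mathcal P=\mathcal H^{-1}$. Otherwise define
$$
\widehat H(\mathbf v)=\widehat E(\mathbf v)+\sum_\sigma\|v_\sigma\|_{\chi_\sigma W}^2 .
$$
By (4.1), (4.3) and Jensen's inequality,
$$
(\mathcal H\mathcal G\mathbf v,\mathcal G\mathbf v)\le\widehat H(\mathbf v),\qquad\widehat H(\mathcal Rv)\le2(\mathcal Hv,v).
$$
Let $\mathcal Pr=\mathcal G\mathbf v$, where $\mathbf v$ maximizes $2(r,\mathcal G\mathbf v)-\widehat H(\mathbf v)$. Then $\mathcal P$ is self-adjoint, and the maximum equals $(r,\mathcal Pr)$. The first inequality shows that it is at most $(r,\mathcal H^{-1}r)$. The choice $\mathbf v=\frac12\mathcal R\mathcal H^{-1}r$ shows that it is at least $\frac12(r,\mathcal H^{-1}r)$.

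The matrix of $\widehat H$ is $D+B_1^\top B_1$. Here $B_1$ consists of the rows from the first two sums in $\widehat E$, and $D$ is diagonal and positive. By the Woodbury formula, it suffices to factorize $I+B_1D^{-1}B_1^\top$.

Two rows are coupled in this matrix only if they lie on a common path. We eliminate rows from the leaves upwards. The remaining neighbors of the row being eliminated then lie on its path to the root, and the fill preserves this structure. There are $O(n\ell)$ rows, each with at most $\Theta$ such neighbors. Thus the Cholesky factorization costs $O(n\ell\Theta^2)$, and a solve costs $O(n\ell\Theta)$. □

Consequently, the iteration $d\leftarrow d+\mathcal P(r-\mathcal Hd)$ at least halves the error of (5.1) in the energy norm in each step.

**Remark 5.2.** The smoothing in [16] is not monotone, so $W$ can be negative. Its analysis there assumes that $c_0$ is large. Suppose that $W\ge-c_0^2/2$. Since $E(v)\ge c_0^2\|v\|^2$, the operator $LL^*+W$ lies between $\frac12(LL^*+W^+)$ and $LL^*+W^+$. The preconditioner built from $W^+$ then gives condition number at most 4.

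### 5.2 The nonlinear problem

Let $\kappa>0$ at all nodes. For a given iterate $p$, define
$$
\varphi_z(r)=(LL^*p+Ly_d-f)(z)\,r+\psi_z(p(z)+r)-\psi_z(p(z)).
$$
Each $\varphi_z$ is convex with $\varphi_z(0)=0$, and
$$
\Phi(p+d)-\Phi(p)=\tfrac12E(d)+\sum_z\mu_z\varphi_z(d(z)).
$$
The relaxed version of this expression is
$$
F_p(\mathbf d)=\tfrac12\widehat E(\mathbf d)+\sum_\sigma\sum_{z\in\mathcal N_\sigma}\mu_z\chi_\sigma(z)\,\varphi_z(d_\sigma(z)),\qquad\mathbf d\in\widehat V .
$$

**Lemma 5.3.** *Put $\mathbf d^*=\frac12\mathcal R(p^*-p)$. If $F_p(\mathbf d)\le F_p(\mathbf d^*)+\delta$, then*
$$
\Phi(p+\mathcal G\mathbf d)-\Phi(p^*)\le\tfrac12\big(\Phi(p)-\Phi(p^*)\big)+\delta .
$$

*Proof.* By (4.1), (4.3) and Jensen's inequality, $\Phi(p+\mathcal G\mathbf d)-\Phi(p)\le F_p(\mathbf d)$. Convexity gives $\varphi_z(r/2)\le\varphi_z(r)/2$. With the second inequality in (4.3), we find
$$
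F_p(\mathbf d^*)\le\tfrac14E(p^*-p)+\tfrac12\sum_z\mu_z\varphi_z\big((p^*-p)(z)\big)=\tfrac12\big(\Phi(p^*)-\Phi(p)\big).
$$
Combining the two estimates proves the claim. □

Thus minimizing $F_p$ halves the error, for any $\kappa$, any bounds and any iterate. To minimize $F_p$ we use the following result.

**Theorem 5.4** (Dong, Lee and Ye [9, Theorem 1.1]). *Consider a linear program*
$$
\min\{c^\top x:\ Gx=b,\ \underline x\le x\le\overline x\}
$$
*with $m$ variables, where $G$ has full row rank. Join two rows of $G$ by an edge if they have nonzero entries in a common column. Suppose that a tree decomposition of this graph of width $\Theta$ is given, and that some feasible point has distance at least $r$ from all bounds. Put $R=|\overline x-\underline x|$, with the Euclidean norm. For $0<\delta\le1/2$, a feasible point whose value is within $\delta|c|R$ of the minimum can be computed in expected time*
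$$
O\big(m\,\Theta^2\log^{O(1)}(m)\,\log(R/(\delta r))\big).
$$

The next lemma transfers this to least squares problems. Polyhedral approximations of logarithmic size go back to [3], and the expansion of the parabola below is the one used in [25].

**Lemma 5.5.** *Let $G$ be a $\Theta$-thin matrix whose numbers of rows, columns and tree vertices are at most $m$. Consider the minimization of*
$$
c^\top x+|Gx-b|^2
$$
*over a box with sides of length at least one. Suppose that the entries of $G,b,c$ and the bounds of the box have modulus at most $\Lambda\ge2$. For $0<\delta\le1/2$, a point of the box whose value is within $\delta$ of the minimum can be computed in expected time $m\,(\Theta\log(m\Lambda/\delta))^{O(1)}$.*

*Proof.* Put $\Lambda'=8m\Lambda^2$ and $q(\gamma)=\gamma(1-\gamma)$. For a fixed row $i$, the affine function $\gamma_0=\frac12+(Gx-b)_i/\Lambda'$ takes values in $[\frac14,\frac34]$ on the box, and
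$$
(Gx-b)_i^2=\Lambda'^2\big(\tfrac14-q(\gamma_0)\big).
$$
Introduce variables $\gamma_j\in[0,1]$ and $s_j,s_j'\in[0,2]$, $1\le j\le k$, subject to
$$
\gamma_j+s_j=2\gamma_{j-1},\qquad\gamma_j+s_j'=2-2\gamma_{j-1}.
$$
These constraints say that $\gamma_j\le t_j:=\min(2\gamma_{j-1},2-2\gamma_{j-1})$. We have $4q(\gamma_{j-1})=t_j+q(t_j)$, and $t+q(t)$ is increasing on $[0,1]$. Hence
$$
q(\gamma_0)\ge\sum_{j=1}^k4^{-j}\gamma_j+4^{-k}q(\gamma_k),
$$
with equality if $\gamma_j=t_j$ for all $j$.

For every row, replace $q(\gamma_0)$ in the objective by $\sum_j4^{-j}\gamma_j$. The objective of the resulting linear program is an upper bound for the original one. Its minimum exceeds the original minimum by at most $m\Lambda'^24^{-k}$. This is at most $\delta/2$ for some $k=O(\log(m\Lambda/\delta))$.

Each equation has its own slack variable, so the constraint matrix has full row rank. Take $x$ at the center of the box and $\gamma_j=\frac14$ for $j\ge1$. This gives a feasible point at distance at least $\frac14$ from all bounds.

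Assign the $2k$ equations of row $i$ to the tree vertex of that row. Let the bag of a vertex consist of the equations assigned to it and to its ancestors. These bags form a tree decomposition of width at most $2k\Theta$. Now apply Theorem 5.4 with absolute accuracy $\delta/2$. □

We can now prove the main result.

**Theorem 5.6.** *Consider (P$_h$) with the discretization of Section 2.1 and data satisfying (2.2). For $0<\varepsilon\le1/2$, a randomized algorithm computes a control $u$ with*
$$
u_a\le u\le u_b,\qquad J(u)-J(u^*)\le\varepsilon
$$
*in an expected number of*
$$
O\big(n\log^{O(1)}(n/\varepsilon)\big)
$$
*operations. The constants do not depend on $\kappa$, $y_d$, $f$, $u_a$ or $u_b$. The state $y$ associated with $u$ satisfies*
$$
\|y-y^*\|^2+\|u-u^*\|_\kappa^2\le2\varepsilon .
$$

*Proof.* Replacing $\kappa$ by $\max(\kappa,\varepsilon)$ changes $J$ by $O(\varepsilon)$ on the admissible set. Up to the last paragraph of the proof, we work with this modified problem.

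Start from $p_0=0$ and put $p_{k+1}=p_k+\mathcal G\mathbf d_k$, where $\mathbf d_k$ satisfies the hypothesis of Lemma 5.3 with $\delta=\varepsilon^4$. By Lemmas 3.1 and 5.3,
$$
\Phi(p_k)-\Phi(p^*)\le C2^{-k}+2\varepsilon^4 . \tag{5.2}
$$
By Lemma 3.1 and (2.1), the nodal values of $p^*$ and of all iterates are therefore $O(\sqrt n)$.

We next show how to compute $\mathbf d_k$. For each node,
$$
\psi_z(r)=\min_{s^+,s^-\ge0}\Big(\frac{(r+s^+-s^-)^2}{2\kappa(z)}+u_b(z)s^+-u_a(z)s^-\Big). \tag{5.3}
$$
Indeed, for admissible $u$,
$$
-ru-\frac\kappa2u^2=-(r+s^+-s^-)u-\frac\kappa2u^2+s^+u-s^-u ,
$$
which is at most the expression in (5.3). Equality holds for $u=\mathbb P\{-r/\kappa\}$ when $s^\pm$ are the positive and negative parts of $-r-\kappa u$. In particular, there is a minimizer with $s^\pm\le|r|+1$.

Insert (5.3) into $F_{p_k}$, with separate variables $s^\pm$ for each pair $(\sigma,z)$. Up to a constant, the result is a linear function plus a sum of squares of affine functions. The squares come from the rows of $B$ and from one further row for each pair $(\sigma,z)$, which we assign to $\sigma$. By Theorem 4.7 and Lemma 4.3, the matrix is $O(\ell^{3N+7})$-thin and has $O(n\ell)$ rows and columns.

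All coefficients are bounded by $\Lambda=(n/\varepsilon)^{C}$ for a suitable $C$. We restrict the variables to $|d_\sigma(z)|\le\Lambda$ and $0\le s^\pm\le\Lambda$. For large $C$, this box contains $\mathbf d^*$ together with its minimizing values $s^\pm$. The objective is an upper bound for $F_{p_k}$, with equality at that point. Hence Lemma 5.5 provides $\mathbf d_k$ in expected time $O(n\log^{O(1)}(n/\varepsilon))$.

After $k=O(\log(1/\varepsilon))$ steps, (5.2), Lemma 3.1 and (2.1) give $\|p_k-p^*\|\lesssim\varepsilon^2$. We return
$$
u=\mathbb P_{[u_a,u_b]}\{-p_k/\kappa\}.
$$
Since $\kappa\ge\varepsilon$, its distance from the optimal control is $O(\varepsilon)$. By (2.1) and (2.2), $J$ is Lipschitz continuous on the admissible set with a bounded constant. So the cost of $u$ is within $O(\varepsilon)$ of the minimum.

The same bound then holds for the original $\kappa$. Running the algorithm with a small fixed multiple of $\varepsilon$ gives the stated accuracy. The last assertion follows by expanding the quadratic function $J$ at $u^*$ and using $J'(u^*)(u-u^*)\ge0$. □

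**Corollary 5.7.** *Under the assumptions of Theorem 5.6, any accuracy $\varepsilon=n^{-s}$ with fixed $s>0$ is reached with $O(n\log^{O(1)}n)$ expected operations, uniformly for $0\le\kappa\le1$. Here the constants also depend on $s$.*

## 6 Summary and outlook

For the discretization considered here, control bounds and a small or vanishing control cost increase the work by at most logarithmic factors. No strict complementarity, no regularity of the switching set and no convexity of $\Omega$ are needed.

Several variants are contained in (P$_h$).

- Data bounded by $R\ge1$ reduce to (2.2) by scaling, which replaces $\varepsilon$ by $\varepsilon/R^2$.
- An initial value $y_0$ is included by adding $y_0/\tau$ to $f^1$.
- Control on a subdomain corresponds to $u_a=u_b=0$ elsewhere.
- The case $M=1$ is the stationary control problem for $-\Delta+c_0+1/T$.

The proof uses observation on all of $Q$, nodal controls with mass lumping, and a quasi-uniform mesh with $h^2\le\tau$. It does not cover additional state constraints. Theorem 5.1 bounds the cost of one Newton step, but we prove no bound on the number of Newton steps for the method in [16]. Theorem 5.6 uses a different nonlinear iteration.

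These are asymptotic complexity results. We have not analyzed rounding errors and report no computations. With the parameters of Section 4, the method is not competitive on meshes of practical size. It remains open whether much smaller overlaps and far fewer shared means suffice.

## References

[1] A. Alphonse, P. Dvurechensky, I. P. A. Papadopoulos, and C. Sirotenko. LeAP-SSN: A semismooth Newton method with global convergence rates. arXiv:2508.16468, 2025.

[2] M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.*, 95:1–28, 2003.

[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26:193–205, 2001.

[4] A. Borzì and K. Kunisch. A multigrid scheme for elliptic constrained optimal control problems. *Comput. Optim. Appl.*, 31:309–333, 2005.

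[5] G. Büttner. *Ein Mehrgitterverfahren zur optimalen Steuerung parabolischer Probleme.* PhD thesis, Technische Universität Berlin, 2004.

[6] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proc. FOCS*, 2022.

[7] L. Chen, R. Peng, and D. Wang. 2-norm flow diffusion in near-linear time. In *Proc. FOCS*, 2021.

[8] C. R. Dohrmann. A preconditioner for substructuring based on constrained energy minimization. *SIAM J. Sci. Comput.*, 25:246–258, 2003.

[9] S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. In *Proc. STOC*, 2021. Full version: arXiv:2011.05365.

[10] A. Drăgănescu and C. Petra. Multigrid preconditioning of linear systems for interior point methods applied to a class of box-constrained optimal control problems. *SIAM J. Numer. Anal.*, 50:328–353, 2012.

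[11] A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*, 10:345–363, 1973.

[12] M. Hintermüller and M. Ulbrich. A mesh-independence result for semismooth Newton methods. *Math. Program.*, 101:151–184, 2004.

[13] A. Klawonn, M. Lanser, and O. Rheinbach. Nonlinear FETI-DP and BDDC methods. *SIAM J. Sci. Comput.*, 36:A737–A765, 2014.

[14] A. Målqvist and D. Peterseim. Localization of elliptic multiscale problems. *Math. Comp.*, 83:2583–2603, 2014.

[15] J. Mandel, B. Sousedík, and C. R. Dohrmann. Multispace and multilevel BDDC. *Computing*, 83:55–85, 2008.

[16] I. Neitzel, U. Prüfert, and T. Slawig. A smooth regularization of the projection formula for constrained parabolic optimal control problems. Preprint 21-2010, Institut für Mathematik, Technische Universität Berlin, 2010.

[17] S. V. Nepomnyaschikh. Mesh theorems on traces, normalizations of function traces and their inversion. *Soviet J. Numer. Anal. Math. Modelling*, 6:223–242, 1991.

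[18] J. Park. Additive Schwarz methods for fourth-order variational inequalities. *J. Sci. Comput.*, 101, 2024.

[19] J. W. Pearson, M. Stoll, and A. J. Wathen. Regularization-robust preconditioners for time-dependent PDE-constrained optimization problems. *SIAM J. Matrix Anal. Appl.*, 33:1126–1152, 2012.

[20] M. Porcelli, V. Simoncini, and M. Tani. Preconditioning of active-set Newton methods for PDE-constrained optimal control problems. *SIAM J. Sci. Comput.*, 37:S472–S502, 2015.

[21] A. Schiela and S. Ulbrich. Operator preconditioning for a class of inequality constrained optimal control problems. *SIAM J. Optim.*, 24:435–466, 2014.

[22] X.-C. Tai. Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. *Numer. Math.*, 93:755–786, 2003.

[23] F. Tröltzsch. *Optimal Control of Partial Differential Equations: Theory, Methods and Applications.* AMS, Providence, 2010.

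[24] D. Wachsmuth. A globalized inexact semismooth Newton method for strongly convex optimal control problems. arXiv:2503.21612, 2025.

[25] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.
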